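# Restart-Based Fault-Tolerance: A Short Counting Proof of Schedulability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An embedded controller can recover from a software fault by rebooting and running its unfinished jobs again, provided that the critical jobs still meet their deadlines. Abdi, Mancuso, Tabish and Caccamo gave tests for this property for fixed-priority periodic tasks on one processor, with deadlines at most periods.

We give a short, self-contained proof of their test for tasks with non-preemptive endings. The same proof covers their fully preemptive and fully non-preemptive tests. It counts the execution that is never discarded and constructs no worst-case schedule. For critical tasks we prove all three tests as printed and show that one job per task is enough to check. For non-critical tasks, two of the printed tests omit terms and are false. We give a counterexample and prove them with the terms restored. The guarantee for critical tasks also extends to repeated restarts that are more than a hyper-period apart.

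## I. Introduction

Safety-critical controllers often run on software that is too large to verify. Abdi et al. [1] protect such systems by restarting the whole platform when a fault is detected. A restart takes time and destroys the progress of every unfinished job, so the safety of the design rests on a schedulability theorem.

The central result is Theorem 3 of [1], in which each job ends with a non-preemptive interval of a chosen length. Theorems 1 and 2 of [1] treat the two extremes, full preemption and no preemption. The proofs take a fault-free response-time analysis from the literature, describe the most harmful restart, and add its cost to the recurrences.

Our proof needs neither the imported analysis nor the most harmful restart. We call execution *useful* if it is never discarded. Useful execution behaves as it would without faults, and all other time in a busy window fits into one fixed budget. For a critical task, multiplying the resulting inequality for the first job by $k$ gives the inequality for the $k$-th job. The contributions are as follows:

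- We prove the three tests together from two elementary lemmas. For non-critical tasks, Theorems 2 and 3 of [1] are taken with their omitted terms restored, since they fail as printed.
- We show that a single inequality suffices for each critical task.
- We show that critical deadlines survive any number of restarts, provided that these are separated by more than the hyper-period of the critical tasks.

The choice of ending lengths and the preemption-threshold model, also studied in [1], are not treated here.

## II. Background on Response-Time Analysis

Fixed-priority analysis compares the length of a busy interval with the work released in it [2], [3]. Non-preemptive execution complicates the comparison. The ending of one job can postpone higher-priority work, which then delays the next job of the same task. A later job may therefore respond more slowly than the first [4], [5]. For this reason, the tests in [1] with non-preemptive execution examine several jobs of each task. None of these earlier results is assumed below.

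## III. System Model and Assumptions

We use the scheduling model of [1].

### A. Periodic Tasks

Tasks $\tau_1,\dots,\tau_n$ share one processor and are listed from highest to lowest priority. Task $\tau_i$ has an arbitrary phase, worst-case execution time $C_i$, relative deadline $D_i$ and period $T_i$, with $0<C_i\le D_i\le T_i$. The first $n_c$ tasks are *critical*. A *level-$i$ job* is a job of one of $\tau_1,\dots,\tau_i$. Time is real-valued.

The *progress* of a job is the execution it has received in its current attempt. A job of $\tau_i$ completes at the latest when its progress reaches $C_i$. Each task has a parameter $Q_i\in[0,C_i]$. A job whose progress exceeds $C_i-Q_i$ is in its *ending* and cannot be preempted. Subject to this rule, the processor runs the highest-priority pending job, taking the jobs of each task in release order.

### B. Recovery Model

A restart may occur at any time, including during an ending. It resets the progress of every unfinished job to zero and occupies the processor for a *reboot* of length at most $C_r$. Scheduling then resumes with the highest-priority pending job. Releases, deadlines and priorities are unchanged. As in the theorems of [1], a fault affects the schedule only through its restart.

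### C. RBR-Feasibility

Feasibility under restart-based recovery, or *RBR-feasibility*, has two requirements. All critical jobs must meet their deadlines despite a restart at an arbitrary time. All jobs must meet their deadlines when there is no restart.

## IV. RBR-Feasibility Analysis

### A. The Test

The blocking, wasted-execution and overhead terms of [1] are

$$
B_i=\max_{j>i}Q_j,\qquad
W_i=\max\{C_i,\;C_i-Q_i+W_{i-1}\},\qquad
O_i=\begin{cases}C_r+W_i,& i\le n_c,\\ 0,& i>n_c,\end{cases}
\tag{1}
$$

with $B_n=W_0=0$. In [1], $W_i$ is written $\mathcal{WCWE}(i)$. Put $A_i=B_i+O_i$ and

$$
I_i(t)=\begin{cases}
\sum_{j<i}\big(\lfloor t/T_j\rfloor+1\big)C_j,& Q_i>0,\\[2pt]
\sum_{j<i}\lceil t/T_j\rceil\, C_j,& Q_i=0.
\end{cases}
\tag{2}
$$

The first sum bounds the higher-priority work released in $[0,t]$, and the second bounds that released in $[0,t)$. The test uses two inequalities:

$$
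A_i+kC_i-Q_i+I_i(S)\le S, \tag{3}
$$

$$
A_i+\sum_{j\le i}\lceil L/T_j\rceil\, C_j\le L. \tag{4}
$$

**Definition.** Task $\tau_i$ *passes check $k$* if (3) has a solution $S\ge0$ with $S+Q_i\le (k-1)T_i+D_i$.

**Theorem 1.** *In the model of Section III:*

*(a) A critical task that passes check 1 meets all its deadlines in every run with at most one restart.*

*(b) Let $\tau_i$ be non-critical and let $L>0$ satisfy (4). If $\tau_i$ passes checks $1,\dots,\lceil L/T_i\rceil$, it meets all its deadlines in every run without restarts.*

*In particular, the task set is RBR-feasible if every task satisfies the hypothesis that applies to it.*

### B. Useful and Lost Time

**Lemma 1.** *At any time, the unfinished level-$i$ jobs have total progress at most $W_i$.*

*Proof.* We use induction on $i$, the case $i=0$ being empty. Among the unfinished jobs of $\tau_i$, only the oldest can have positive progress. Call this progress $p$, with $p=0$ if there is no such job. If $p\le C_i-Q_i$, the total is at most $C_i-Q_i+W_{i-1}$. Otherwise the job is in its ending and holds the processor. No higher-priority job was pending when it was last dispatched, and none has run since. The total is then $p\le C_i$. ∎

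**Definition.** Take the open interval from release to completion of each level-$i$ job, and the open interval of each reboot. A *level-$i$ window* is a connected component of the union of these intervals.

Every level-$i$ job lies in one window. We shift time so that the window under study is $(0,b)$, possibly with $b=\infty$. Its jobs are released in $[0,b)$, and its $k$-th job of $\tau_i$ is released no earlier than $(k-1)T_i$.

**Lemma 2.** *Let $(0,b)$ be a level-$i$ window. Suppose that at most one restart occurs at or after time 0, and none if $\tau_i$ is non-critical.*

*(a) If $L>0$ satisfies (4), then $b\le L$.*

*(b) If $S\ge0$ satisfies (3), then the $k$-th job of $\tau_i$ in the window, if there is one, completes by $S+Q_i$. Hence it meets its deadline if $\tau_i$ passes check $k$.*

*Proof.* Call time in the window *useful* if it is spent on level-$i$ execution that is never discarded, and *lost* otherwise. A job of $\tau_j$ receives at most $C_j$ useful time, and has received strictly less while it is unfinished.

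Throughout the window, a level-$i$ job is pending or a reboot is under way. So the processor never idles, and a lower-priority job can run only to continue an ending begun by time 0. This takes at most $B_i$. A restart adds at most $C_r$ for the reboot and, by Lemma 1, at most $W_i$ of discarded level-$i$ execution. Thus **at most $A_i$ time is lost in the whole window.**

(a) Suppose $b>L$. In $[0,L]$, the lost time is at most $A_i$ and the useful time is at most the sum in (4). At time $L$, either the reboot or a level-$i$ job released before $L$ is unfinished, so one of these bounds is strict. Adding them contradicts (4).

(b) Suppose the job completes at $f>S+Q_i$, allowing $f=\infty$, and let $0\le t\le f-Q_i$. By time $t$ the job has received at most $C_i-Q_i$ useful time. Otherwise it would have entered the ending of its successful attempt, and would complete before $t+Q_i$. Later jobs of $\tau_i$ have not run, so $\tau_i$ receives at most $kC_i-Q_i$ useful time in $[0,t]$.

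If $Q_i>0$, choose such a $t>S$ with no higher-priority release in $(S,t]$. Adding lost and useful time gives

$$S<t\le A_i+kC_i-Q_i+I_i(S).$$

If $Q_i=0$, choose $t=S$. The job is unfinished at $S$, so $S<A_i+kC_i+I_i(S)$. Both cases contradict (3). ∎

### C. Proof of Theorem 1

For part (b), Lemma 2(a) shows that a window contains at most $\lceil L/T_i\rceil$ jobs of $\tau_i$. Each meets its deadline by Lemma 2(b).

For part (a), let $S$ witness check 1 and let $k\ge1$ be an integer. Both forms of (2) satisfy $I_i(kS)\le kI_i(S)$. Since $\tau_i$ is critical, $A_i\ge W_i\ge C_i\ge Q_i$. Therefore

$$
(A_i-Q_i)+kC_i+I_i(kS)\;\le\;k\big(A_i-Q_i+C_i+I_i(S)\big)\;\le\;kS. \tag{5}
$$

Also $kS+Q_i\le(k-1)T_i+D_i$, because $S+Q_i\le D_i\le T_i$. So $kS$ witnesses check $k$, and Lemma 2(b) applies to every job of $\tau_i$. ∎

## V. The Three Preemption Models

We now match Theorem 1 with the statements in [1]. Each fixed point computed there is in particular a solution of the corresponding inequality.

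### A. Fully Preemptive Task Set

Let every $Q_i$ be 0. Then $B_i=0$ and $W_i=C_1+\dots+C_i$. The test of [1, Thm. 1] requires a fixed point

$$R_i=C_i+O_i+\sum_{j<i}\lceil R_i/T_j\rceil C_j$$

with $R_i\le D_i$. Then $S=R_i$ witnesses check 1, and $L=R_i$ satisfies (4) with $\lceil L/T_i\rceil=1$. This proves [1, Thm. 1] as printed.

### B. Tasks with Non-Preemptive Endings

The test of [1, Thm. 3] computes fixed points

$$
S_{i,k}=A_i+kC_i-Q_i+\sum_{j<i}\big(\lfloor S_{i,k}/T_j\rfloor+1\big)C_j \tag{6}
$$

for $1\le k\le K_i=\lceil L_i/T_i\rceil$, where $L_i$ is the length of the level-$i$ active period. It requires

$$R_i=\max_{k\le K_i}\{S_{i,k}+Q_i-(k-1)T_i\}\le D_i.$$

Since $\lceil x\rceil\le\lfloor x\rfloor+1$, each $S_{i,k}$ witnesses check $k$, also when $Q_i=0$.

For critical tasks, Theorem 1(a) gives the printed guarantee and uses only $k=1$.

For non-critical tasks, the value of $L_i$ matters. The standard active-period recurrence [4], [5] is (4) with equality, and with this recurrence Theorem 1(b) completes the proof. The version printed in [1, Eq. (4)] has $C_i$ in place of $\lceil L_i/T_i\rceil C_i$. Section VII shows that this version is unsound.

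### C. Fully Non-Preemptive Task Set

Let $Q_i=C_i$ for every $i$. Then $B_i=\max_{j>i}C_j$ and $W_i=\max_{j\le i}C_j$, which are the terms of [1, Thm. 2]. The recurrence printed in [1, Eq. (7)] is (6) without the term $kC_i-Q_i=(k-1)C_i$.

That term vanishes for $k=1$, so the guarantee for critical tasks holds as printed. For non-critical tasks, the guarantee follows once the term is restored and $L_i$ is computed as above.

## VI. Repeated Restarts

RBR-feasibility concerns a single restart, and its proof is now complete. The fault model of [1] also allows recurring restarts that are more than $H$ apart, where $H$ is the least common multiple of the critical periods (Assumption A9). To cover this case, we show that no window is long enough to contain two restarts.

**Theorem 2.** *In the model of Section III, suppose that the critical tasks have hyper-period $H$ and that each of them passes check 1. Then all critical jobs meet their deadlines in every run whose restarts are more than $H$ apart.*

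*Proof.* Let $S_j$ witness check 1 for each critical $\tau_j$, so that $0<S_j\le T_j$. Fix a critical $\tau_i$. We first show that

$$
\sum_{j<i}\lfloor x/T_j\rfloor C_j\le x-Q_i\qquad\text{for all }x\ge Q_i. \tag{7}
$$

This is clear if the sum is zero. Otherwise let $h<i$ be the largest index with $T_h\le x$, and put $U=\sum_{j\le h}C_j/T_j$. The sum is at most $Ux$. Since $B_h\ge Q_i$, $O_h\ge Q_h$ and $S_h\le T_h$, check 1 for $\tau_h$ gives

$$S_h\ge Q_i+C_h+I_h(S_h)\ge Q_i+US_h.$$

Thus $U\le1$ and $(1-U)x\ge(1-U)S_h\ge Q_i$, which proves (7).

Now put $m=H/T_i$ and $x=H-mS_i\ge mQ_i\ge Q_i$. For $j<i$, the integer $H/T_j$ equals $\lceil mS_i/T_j\rceil+\lfloor x/T_j\rfloor$. By (7) and then (5),

$$
A_i+\sum_{j\le i}\frac{H}{T_j}C_j\;\le\;A_i+mC_i+I_i(mS_i)+x-Q_i\;\le\;mS_i+x\;=\;H.
$$

So $L=H$ satisfies (4).

Take any level-$i$ window $(0,b)$ and cancel all restarts after time $H$. The run is unchanged through time $H$, and at most one restart remains at or after time 0. By Lemma 2(a), the window in the modified run ends by $H$, so it coincides with the original window. As shown in Section IV-C, $\tau_i$ passes every check. Its jobs in the window therefore meet their deadlines by Lemma 2(b). ∎

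## VII. Evaluation of the Printed Recurrences

The following example shows that Theorems 2 and 3 of [1] do need a correction for non-critical tasks. Take three non-preemptive tasks with parameters $(C_i,T_i)$ given by

$$\tau_1=(2,8),\qquad \tau_2=(4,10),\qquad \tau_3=(4,11).$$

Let $D_i=T_i$, $n_c=1$ and $C_r=0$. The printed recurrences of [1, Thm. 3] give these values.

| Task | $A_i$ | Printed $L_i$ | $K_i$ | $S_{i,1},\dots,S_{i,K_i}$ | $R_i$ | $D_i$ |
|---|---|---|---|---|---|---|
| $\tau_1$ | 6 | 8 | 1 | 6 | 8 | 8 |
| $\tau_2$ | 4 | 12 | 2 | 6, 12 | 10 | 10 |
| $\tau_3$ | 0 | 16 | 2 | 6, 18 | 11 | 11 |

The test accepts the set. So does the printed test of [1, Thm. 2], which returns 8, 10 and 10. However, the utilization is

$$\tfrac14+\tfrac25+\tfrac4{11}=\tfrac{223}{220}>1,$$

so with worst-case execution times a deadline is missed even without a restart.

The experiments in [1] treat every task as critical. In that setting, Theorem 1 shows that all three printed tests are sound.

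## VIII. Related Work

The model, the tests and the quantities in (1) are due to Abdi et al. [1], whose proofs are the only earlier ones we know. Lemma 1 is their two-case calculation of wasted execution, stated as an invariant. To pass from wasted execution to deadlines, they rely on the multi-job analyses of Bril et al. [4], Wang and Saksena [6], and Buttazzo et al. [7]. Those analyses concern jobs that never lose progress. A complete proof along that route must therefore include the fault-free theory and also justify carrying it over to a schedule altered by a restart. Lemma 2 replaces both steps with one count. It needs no critical instant, no worst-case preemption chain, and no distinction between restarts before and during the job under study.

Counting work in a busy window is classical [2], [3], and Bozhko and Brandenburg [8] give a general, machine-checked account of the principle. Lemma 2 applies that principle to execution that is never discarded. Additive recovery terms appear in the analysis of Burns, Davis and Punnekkat [9]. Pandya and Malek [10] study the re-execution of all unfinished jobs under preemptive rate-monotonic scheduling, and prove a utilization bound of one half for a single fault.

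First-job tests are known for fault-free systems. Davis et al. [5] obtain one for non-preemptive messages by raising the blocking term to at least the message's own length. Yao, Buttazzo and Bertogna [11] obtain one for limited-preemptive task sets that are also feasible under full preemption. Inequality (5) is closest to the former, and uses the familiar subadditivity of released work. What we observe is that the restart overhead already supplies the required increase, so for critical tasks the first-job test needs no extra hypothesis.

## IX. Conclusion

For fixed-priority periodic tasks on one processor, with deadlines at most periods, the three restart tests follow from a bound on discarded progress, a count of useful time, and a multiplication by $k$. Critical tasks need one check each, and their guarantee persists under restarts more than a hyper-period apart. Non-critical tasks are covered by the same count, with the omitted terms restored in the two tests that allow non-preemptive execution.

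## References

[1] F. Abdi, R. Mancuso, R. Tabish, and M. Caccamo, "Restart-based fault-tolerance: System design and schedulability analysis," arXiv:1705.02412, 2017.

[2] M. Joseph and P. Pandya, "Finding response times in a real-time system," *The Computer Journal*, vol. 29, no. 5, 1986.

[3] J. P. Lehoczky, "Fixed priority scheduling of periodic task sets with arbitrary deadlines," in *Proc. RTSS*, 1990.

[4] R. J. Bril, J. J. Lukkien, and W. F. J. Verhaegh, "Worst-case response time analysis of real-time tasks under fixed-priority scheduling with deferred preemption revisited," in *Proc. ECRTS*, 2007.

[5] R. I. Davis, A. Burns, R. J. Bril, and J. J. Lukkien, "Controller Area Network (CAN) schedulability analysis: Refuted, revisited and revised," *Real-Time Systems*, vol. 35, no. 3, pp. 239–272, 2007.

[6] Y. Wang and M. Saksena, "Scheduling fixed-priority tasks with preemption threshold," in *Proc. RTCSA*, 1999.

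[7] G. C. Buttazzo, M. Bertogna, and G. Yao, "Limited preemptive scheduling for real-time systems. A survey," *IEEE Transactions on Industrial Informatics*, vol. 9, no. 1, 2013.

[8] S. Bozhko and B. B. Brandenburg, "Abstract response-time analysis: A formal foundation for the busy-window principle," in *Proc. ECRTS*, 2020.

[9] A. Burns, R. Davis, and S. Punnekkat, "Feasibility analysis of fault-tolerant real-time task sets," in *Proc. Euromicro Workshop on Real-Time Systems*, 1996.

[10] M. Pandya and M. Malek, "Minimum achievable utilization for fault-tolerant processing of periodic tasks," *IEEE Transactions on Computers*, vol. 47, no. 10, 1998.

[11] G. Yao, G. Buttazzo, and M. Bertogna, "Feasibility analysis under fixed priority scheduling with limited preemptions," *Real-Time Systems*, vol. 47, no. 3, 2011.
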